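# Identifying the Features of an Unstructured Treatment from Its Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the treatment is a text or an image, one wants to know which of its features move the outcome. These features are unlabeled, correlated, and nonlinear in the embedding, while the outcome is a single number. This paper shows that the outcome can nevertheless identify them. Call a feature *portable* if nudging it has an effect that depends only on its old and new levels. Suppose the mean outcome is a sum of responses to features with orthogonal gradients, each free to vary over the real line and each harmful at the extremes. If the nonzero curvatures at each peak of the outcome are distinct, these are the only portable features that have any effect. One regression function then determines their number, their form, and their causal effects, with no labels or independence assumption. A variational formula recovers a single feature even when the rest of the treatment acts nonadditively. With two contexts, neither a peak nor unbounded support is needed: almost every choice of response curves gives identification on every open set, for any number of features. A Hölder stability bound turns regression rates into rates for the features' contributions.

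## 1 Introduction

A clinic manager is revising the reminder that patients receive before an appointment. She has thousands of past reminders and knows who showed up. She suspects that a reminder can be too casual or too stiff, too relaxed or too alarming. But nobody has labeled the reminders for formality or urgency, the two tend to occur together, and features she has not thought of may also matter. She can estimate attendance as a function of a reminder's embedding. Can that one function tell her what the features are?

**Ranking treatments does not separate their features.** Wibisono and Wang (2026) propose learning a *maximally influential feature* (MIF) from such records. Their Proposition 2 shows that the unrestricted MIF thresholds the residual outcome regression. It therefore merges all the features that matter. In their example with politeness and formality, it thresholds a weighted sum of the two. Their guarantee for separating a treatment into parts needs paired examples and independence of content and style. Whether the outcome itself can separate the features is left open.

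**One outcome seems too little.** There is one known function and an unknown number of unknown nonlinear ones. Standard identification theorems for nonlinear features use independence, or a number of outputs or environments that grows with the number of features. There is also a concrete obstacle. Wherever its gradient is nonzero, the mean outcome is itself a feature that explains everything.

**Portable features.** Wibisono and Wang nudge a feature along its gradient, and they require the *remainder* of the treatment to stay fixed in that direction. Call the feature portable if the effect of this nudge does not depend on the remainder. Advice about a portable feature applies to every reminder the clinic writes.

Portability is a weak condition locally and a rigid one globally. Under gradient ascent toward a peak of the outcome, each portable feature relaxes at its own exponential rate. These rates locate the treatments at which features are at their best levels. A control problem then recovers all the other levels.

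**Contributions.**

1. One outcome in one context identifies all the additive features, under a condition on the Hessian at the peaks (Theorem 1).
2. An explicit formula recovers one portable feature without decomposing the rest of the outcome (Theorem 2).
3. Two contexts identify any number of features on any open set, for almost all response curves (Theorem 3).
4. Recovery from one context is Hölder stable, and an example shows that its dependence on the size of the support is unavoidable (Theorem 4 and Section 3).

### 1.1 Related work

**Features of text as treatments.** Fong and Grimmer (2016) discover treatments with a latent-feature model, and Feldman et al. (2026) use sparse autoencoders. Imai and Nakamura (2024) and Lin et al. (2025) estimate effects of specified features. The orthogonal remainder and the gradient nudge used here come from Wibisono and Wang (2026, Section 2.4 and Appendix B).

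**Identification of nonlinear representations.** The general theorem of Hyvärinen et al. (2019) identifies $k$ conditionally independent features from $2k+1$ values of an auxiliary variable. Lachapelle et al. (2023) allow dependence in additive decoders, but their rank condition needs at least $2k$ outputs for $k$ scalar features; see also Matthes et al. (2025). Ahuja et al. (2022) treat a single task with independent, identically distributed components.

Orthogonal Jacobians are studied by Gresele et al. (2021), Buchholz et al. (2022), and Simon et al. (2026). That work is unsupervised and constrains a full coordinate system. Here a few features may sit inside a much larger treatment, and their joint density plays no role. I know of no earlier result that identifies arbitrarily many dependent, nonparametric features from one or two scalar regressions.

**Sources of the techniques.** Hessian eigenvectors and gradient iterations recover *linear* features in Li (1992) and Belkin et al. (2018). Lemma 2 adapts the calculation of Freidlin and Wentzell (2012, Chapter 4) for a drift that splits into a gradient and an orthogonal part. The first half of the proof of Theorem 2 is the classical uniqueness argument for nonresonant invariant manifolds (Sternberg, 1957; Cabré et al., 2003). Theorem 3 follows Hoyer et al. (2009) in counting the parameters available to a second explanation of the data.

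### 1.2 Organization of the paper

Section 2 defines portable features and states the results. Section 3 shows what fails without their conditions, and Section 4 discusses their scope. The supplement contains the proofs.

## 2 Causal inference with unlabeled features

### 2.1 Setup and the causal query

**Data and potential outcomes.** A unit has a context $X$, an embedded treatment $A$, and an outcome $Y$. Treatments lie in a connected smooth $d$-dimensional Riemannian manifold $\mathcal A$ without boundary. Examples are an open subset of $\mathbb R^d$ and a submanifold of the embedding space.

**Assumption 1 (Identified mean outcome).** $Y=Y(A)$ and $Y(\cdot)\perp A\mid X$. Each context $x$ under study has positive probability. In it, $A$ has a positive density on $\mathcal A$, and $\mu_x(a)=\mathbb E\{Y(a)\mid X=x\}$ is $C^2$.

Thus $\mu_x$ is the continuous version of the regression of $Y$ on $A$ in context $x$. This assumption holds throughout. With one context, write $\mu$.

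**Features and remainders.** A *feature* is a $C^2$ function $s:\mathcal A\to\mathbb R$ whose gradient never vanishes. A *rescaling* of $s$ is a feature of the form $\phi(s)$. A *nudge* moves a treatment along a gradient curve of $s$, and the *remainder* records which curve the treatment is on. Features are *orthogonal* if their gradients are orthogonal everywhere. Orthogonal features can be strongly correlated.

**Definition 1 (Portable feature).** A feature $s$ is *portable*, with *response* $g\in C^2$, if
$$
\langle\nabla\mu,\nabla s\rangle=g'(s)\,|\nabla s|^2 . \tag{1}
$$
It is *active* if $g$ is not constant on the range of $s$.

Equation (1) says that $\mu-g(s)$ depends only on the remainder. Nudging $s$ from $z$ to $z'$ therefore changes the mean outcome by $g(z')-g(z)$, whatever the starting treatment. The causal query asks for the active portable features and their responses.

### 2.2 Causal identification from one context

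The one-context results need room to move the treatment.

**Assumption 2 (Room to nudge).** $\mathcal A$ is complete, and $|\nabla\mu|$ grows at most linearly with the distance from a fixed point.

The space $\mathbb R^d$ and its closed submanifolds are complete. Call a feature *regular* if $|\nabla s|$ is bounded above and away from zero. On a complete space, a regular feature can be nudged to any real value. A *peak* is a local maximum of $\mu$, and its *curvatures* are the eigenvalues of $-\nabla^2\mu$ there.

**Theorem 1 (One outcome identifies all the features).** *Let Assumption 2 hold, and let*
$$
\mu=g_1(s_1)+\dots+g_k(s_k)
$$
*for mutually orthogonal regular features $s_i$ and $C^2$ functions $g_i$. Suppose that:*

1. *each $g_i$ has only nondegenerate critical points, and $zg_i'(z)<0$ for large $|z|$;*
2. *at every peak, the nonzero curvatures are distinct.*

*Then every active portable feature is a rescaling of one of $s_1,\dots,s_k$.*

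Appendix B gives the proof. The competing feature need not be regular, and the shape of its response is unrestricted.

For the clinic, condition 1 says that either extreme of formality or urgency hurts attendance. Several local optima are allowed. Condition 2 says that attendance falls off at different rates in the two directions, which is a property of the identified function $\mu$.

The theorem applies, for example, to a complete space parametrized by a nonlinear decoder. It suffices that the $k$ Jacobian columns for the features have lengths bounded above and below and are orthogonal to every other column.

**Corollary 1 (Uniqueness of the model).** *Under the conditions of Theorem 1, suppose also that $\mu=\sum_{b=1}^m h_b(t_b)$ for mutually orthogonal features $t_b$ and nonconstant $C^2$ responses $h_b$. Then $m=k$. After a permutation, $t_i$ is a rescaling of $s_i$ and $h_i(t_i)-g_i(s_i)$ is constant.*

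**One feature with a general remainder.** The rest of a reminder may not split into separate features. The next result needs no such split. An *ascent path* is a solution of $\dot a=\nabla\mu(a)$. Define the *cost* of a piecewise $C^1$ path $\gamma$ of finite duration by
$$
\mathcal I(\gamma)=\frac14\int|\dot\gamma+\nabla\mu(\gamma)|^2\,d\tau .
$$

**Theorem 2 (Recovery formula).** *Let Assumption 2 hold with $\mu\in C^\infty$. Suppose every ascent path converges to one peak $c$, with curvatures $\kappa_1,\dots,\kappa_d>0$. Let $s$ be a smooth regular portable feature with response $g$. Then $\nabla s(c)$ is an eigenvector for some $\kappa_j$. Suppose that*
$$
\kappa_j\ne\sum_{i\ne j}n_i\kappa_i\qquad\text{for all integers }n_i\ge0. \tag{2}
$$
*Then exactly one smooth embedded hypersurface $Z$ passes through $c$, is normal there to this eigenvector, and is invariant under the ascent flow in both time directions. For every $a$,*
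$$
g(s(c))-g(s(a))=\inf\{\mathcal I(\gamma):\gamma\text{ runs from }a\text{ to }Z\}. \tag{3}
$$
*Every smooth regular portable feature $t$ with $\langle\nabla t(c),\nabla s(c)\rangle\neq0$ is a rescaling of $s$.*

Appendix C gives the proof. The right side of (3) uses only $\mu$ and a choice of eigenvector. The direction of formality at the best reminder thus determines formality at every reminder.

Condition (2) holds for all $j$ on an open set of curvatures with full measure. In that case there are at most $d$ smooth regular portable features, up to rescaling.

### 2.3 Causal identification from two contexts

A response may be monotone, and the observed treatments may fill only a small region. A second context removes both difficulties. For the clinic, the contexts might be new and returning patients, who respond differently to the same features.

**Theorem 3 (Two contexts suffice locally).** *Let $s$ be any smooth feature. Let $w_0,w_1$ be smooth functions with $\langle\nabla w_x,\nabla s\rangle=0$, and let $\bar g_0,\bar g_1$ be any smooth functions. For $x\in\{0,1\}$, set*
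$$
\mu_x=g_x(s)+w_x,\qquad g_x(z)=\bar g_x(z)+\sum_{l=1}^{8d+2}\beta_{xl}z^l .
$$
*For Lebesgue-almost every $\beta$, the following holds. If a feature $t$ on a connected open subset of $\mathcal A$ is portable in both contexts, then $\nabla t$ is either everywhere parallel or everywhere orthogonal to $\nabla s$.*

**Corollary 2 (Any number of features).** *Let $\mu_x=\sum_{i=1}^k g_{xi}(s_i)$ for mutually orthogonal smooth features, with each response of the form above. For almost every choice of the coefficients, any feature on a connected open set that is portable in both contexts and active in at least one is locally a rescaling of a single $s_i$.*

Appendix D proves both statements. The coefficients can be arbitrarily small, so the baseline responses may have any shape. One null set covers all competing features and all open subsets. The number of contexts does not depend on $k$ or $d$.

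### 2.4 Causal estimation of the features

For estimation, consider single-peaked responses, with each feature scaled so that its response is quadratic. Fix $k\ge2$ and separated bands
$$
0<\underline\kappa_1\le\overline\kappa_1<\underline\kappa_2\le\dots<\underline\kappa_k\le\overline\kappa_k .
$$
Call $s=(s_1,\dots,s_k)$ *admissible* on a set if its entries are mutually orthogonal features there and $|\nabla s_i|^2\in[\underline\kappa_i,\overline\kappa_i]$. Put
$$
\chi=\overline\kappa_k/\underline\kappa_1,\qquad
\theta=\min_{i<k}\,(1-\overline\kappa_i/\underline\kappa_{i+1}).
$$

**Theorem 4 (Stability).** *Let $\mathcal A$ be complete. Let $s$ and $t$ be admissible on the ball of radius $\rho$ around $a$, with $|s(a)|,|t(a)|\le M$. On this ball, suppose that*
$$
\mu=m-\tfrac12|s|^2,\qquad \widehat\mu=\widehat m-\tfrac12|t|^2,\qquad |\nabla\widehat\mu-\nabla\mu|\le\delta\le1,
$$
*where $m,\widehat m$ are constants. Then*
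$$
\max_i|t_i(a)^2-s_i(a)^2|\le K\big(\rho^{-2/\chi}+\delta^{\theta/(2\chi)}\big),
$$
*where $K$ depends only on $M$ and the bands.*

**Corollary 3 (From regression error to feature error).** *Let $\mu,\widehat\mu$ have this form with $s,t$ admissible on $\mathbb R^d$. Suppose $M$ bounds $|s(a)|$, $|t(a)|$, and the Hessians of all the features. Suppose the treatment density satisfies $p(b)\ge c_0(1+|b-a|)^{-q}$. If $\|\widehat\mu-\mu\|_{L^2(p)}\le\varepsilon$, then*
$$
\max_i|t_i(a)^2-s_i(a)^2|\le K\varepsilon^{\omega},\qquad
\omega=\frac1\chi\min\Big\{\frac{2}{q+d+2},\frac{\theta}{2(d+4)}\Big\},
$$
*where $K$ now also depends on $d,q,c_0$.*

Appendix E proves both statements. Any estimator in this class with a polynomial prediction rate therefore recovers each feature's contribution $-s_i(a)^2/2$ at a polynomial rate.

### 2.5 Interpreting and acting on the features

Identifying a feature identifies its gradient curves, and hence its remainder $R_i$. Consider the setting of Theorem 1 and a score $f=\phi(s_i)$, with $\phi$ strictly monotone and bounded away from zero and one. Because $\mu-g_i(s_i)$ is a function of $R_i$, the variance-weighted contrast of Wibisono and Wang (2026, Proposition 1) becomes
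$$
\widetilde\Delta(f)=\mathbb E\big[\operatorname{Cov}\{\phi(s_i),g_i(s_i)\mid R_i\}\big].
$$
The manager can rank the separate features by this contrast, without a shared remainder or the balance assumption that justifies it. She can then nudge any modifiable feature to a maximizer of its response. The other features stay fixed, and the expected gain is known.

## 3 Worked examples: Which conditions are needed?

**No peak.** If $\nabla\mu$ never vanishes, then $t=\mu$ is portable. So when all the responses have nonzero slope, one context cannot distinguish $k$ features from one.

**Tied curvatures.** If $\mu_x(a)=-|a-b_x|^2$, every linear feature is portable in every context. Thus Theorem 1 needs a condition that excludes ties, and Theorem 3 needs an exceptional set.

**No orthogonality.** If $\mu=-|s|^2/2$, then also $\mu=-|Qs|^2/2$ for every rotation $Q$. Additivity alone does not identify the features, even when the curvatures differ.

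**Bounded support.** On $\mathbb R^2$, take $s=(a_1,\sqrt2a_2)$ and $\mu=-|s|^2/2$. The curvatures are $1$ and $2$, so Theorem 1 applies. For $r>0$, define parabolic coordinates on the half-plane $a_2>-r$ by
$$
\xi+\mathrm i\zeta=\sqrt{2(a_2+r+\mathrm i a_1)} .
$$
This map is conformal, so the features
$$
t_1=\zeta\sqrt{2r+\zeta^2/2},\qquad t_2=(\xi^2-2r)/\sqrt2
$$
are orthogonal. The identities $\xi\zeta=a_1$ and $\xi^2-\zeta^2=2(a_2+r)$ give $|t|^2=|s|^2$. Taking $r$ large yields a second exact model on any bounded region. The construction fails on the whole plane because it is singular at $(0,-r)$.

At a fixed point, $t_1^2-s_1^2=-a_1^2a_2/r+O(r^{-2})$. The gradients of $t$ depend only on $a/r$ and equal those of $s$ at the origin. Take the ball around $(1,1)$ whose radius $\rho$ is a small fixed multiple of $r$. For large $r$, Theorem 4 applies with $\delta=0$ and $\chi$ as close to $2$ as desired, and the error has order $1/\rho$. The exponent $2/\chi$ is therefore sharp in this limit.

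## 4 Discussion

The orthogonal remainder was introduced to say what a feature intervention holds fixed. Combined with portability, it also determines the features. A single peaked outcome can do this globally, and two contexts can do it locally.

The results have limits. They concern continuous embeddings, and they define a nudge through the embedding's metric. Portability excludes interaction between a feature and its remainder, so a given outcome may have no portable features. Theorem 4 assumes separated bands throughout a region, which is stronger than separation at the peaks. No claim is made about computational efficiency, the optimality of the exponent $\omega$, or rates under Theorem 3.

# Supplementary Materials

## A Nudges, ascent paths, and costs

**Connected level sets.** Let $\mathcal A$ be complete and $s$ regular. The bounded $C^1$ field $\nabla s/|\nabla s|^2$ has a complete flow that changes $s$ at unit rate. It retracts $\mathcal A$ onto each level set of $s$, so these sets are nonempty and connected. Hence a feature whose gradient is everywhere parallel to $\nabla s$ is a rescaling of $s$.

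For mutually orthogonal regular features, each such flow preserves the other features. Composing the retractions shows that joint level sets are nonempty and connected. The same holds for any set that restricts each $s_i$ to an interval or a point, since nudges within that set join its points to one joint level set.

**Lemma 1 (Relaxation rates).** *Let $t$ be portable with response $h$, and let $\nabla\mu(c)=0$. Put $\kappa=-h''(t(c))|\nabla t(c)|^2$.*

*(a) $h'(t(c))=0$, and $\nabla t(c)$ is an eigenvector of $-\nabla^2\mu(c)$ with eigenvalue $\kappa$.*

*(b) Along an ascent path converging to $c$, either $t\equiv t(c)$, or $t$ never equals $t(c)$ and $\tau^{-1}\log|t-t(c)|\to-\kappa$.*

*Proof.* For (a), evaluate (1) and its differential at $c$. For (b), put $y=t-t(c)$. Equation (1) gives $\dot y=-\lambda y$, where
$$
\lambda=-|\nabla t|^2\int_0^1h''(t(c)+\sigma y)\,d\sigma\longrightarrow\kappa .
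$$
Solving this linear equation proves the claim. ∎

Call a $C^2$ function $v$ a *component* if
$$
|\nabla v|^2=-\langle\nabla v,\nabla\mu\rangle .
$$
Direct substitution gives four facts:

- If $t$ is portable with response $h$, then $\text{const}-h(t)$ is a component.
- If $v$ is a component, so is $\text{const}-\mu-v$.
- A sum of components with mutually orthogonal gradients is a component.
- Along an ascent path, a component satisfies $\dot v=-|\nabla v|^2\le0$.

**Lemma 2 (Cost of reaching the best level).**

*(a) If $v$ is a component and $\gamma$ runs from $a$ to $b$, then $v(a)-v(b)\le\mathcal I(\gamma)$.*

*(b) Let Assumption 2 hold. Let $s_i$, $i\in J$, be mutually orthogonal regular portable features, and put $\ell_i=g_i(0)-g_i$. Suppose $\ell_i'(0)=0$, and $z\ell_i'(z)\ge0$ for $z$ between $0$ and $s_i(a)$. For each $\epsilon>0$, there is a path from $a$ to $\{s_i=0\text{ for all }i\in J\}$ with*
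$$
\mathcal I(\gamma)\le\sum_{i\in J}\ell_i(s_i(a))+\epsilon\sum_{i\in J}|s_i(a)| .
$$
*Along this path, any portable feature orthogonal to all these $s_i$ stays constant if it starts at a critical point of its response. Otherwise it never reaches one.*

*Proof.* For (a), integrate
$$
-\dot v=-\langle\nabla v,\dot\gamma+\nabla\mu\rangle-|\nabla v|^2\le\tfrac14|\dot\gamma+\nabla\mu|^2 .
$$

For (b), follow
$$
\dot\gamma=-\nabla\mu-\sum_{i\in J}\{2\ell_i'(s_i)+\epsilon\operatorname{sgn}s_i\}\nabla s_i .
$$
Solve this in stages with the signs frozen, setting a sign to zero when its feature reaches zero. By (1) and orthogonality,
$$
\dot s_i=-\{\ell_i'(s_i)+\epsilon\operatorname{sgn}s_i\}|\nabla s_i|^2\qquad(i\in J).
$$
These features move monotonically toward zero, so the sum in $\dot\gamma$ is bounded. Assumption 2 then prevents escape in finite time. By regularity, each $s_i$ reaches zero in finite time, and it stays there.

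The cost per unit time is at most $\sum_{i\in J}(|\ell_i'(s_i)|+\epsilon)|\dot s_i|$, which integrates to the stated bound.

Finally, an orthogonal portable feature $t$ with response $h$ obeys $\dot t=-h'(t)|\nabla t|^2$. Uniqueness for this scalar equation gives the last claim. ∎

## B Proofs of Theorem 1 and Corollary 1

**Cells.** By condition 1, the local minima of $g_i$ cut $\mathbb R$ into finitely many open intervals. Each contains exactly one critical point, a maximum. Choose one interval $I_i$ for each $i$, and call $B=\{s_i\in I_i\text{ for all }i\}$ a *cell*. The union of the cells is dense.

Fix a cell and shift the features so that the chosen maxima are at zero. Put
$$
u_i=g_i(0)-g_i(s_i),\qquad L=\sum_iu_i,\qquad \mathcal C=\{s_1=\dots=s_k=0\}.
$$
On $B$, $u_i\ge0$, with equality only where $s_i=0$. The set $\mathcal C$ is a connected submanifold of peaks. Its nonzero curvatures are $\kappa_i=-g_i''(0)|\nabla s_i|^2$. They are continuous and distinct, so we may label them $\kappa_1<\dots<\kappa_k$ throughout $\mathcal C$.

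On the ascent path from $a\in B$, $\dot s_i=g_i'(s_i)|\nabla s_i|^2$. Each $|s_i|$ decreases exponentially, and so does a bound on the speed. The path therefore stays in $B$ and converges exponentially to some $c\in\mathcal C$. If $a\notin\mathcal C$, Lemma 1 gives
$$
\tau^{-1}\log L\to-2\kappa_i(c),\quad\text{where $i$ is the least index with }s_i(a)\ne0. \tag{4}
$$

Let $t$ be portable with response $h$. Its eigenvalue in Lemma 1 is continuous on $\mathcal C$ and belongs to $\{0,\kappa_1,\dots,\kappa_k\}$. By connectedness, it is identically zero or identically $\kappa_j$ for one $j$.

If it is zero, exponential convergence excludes the second alternative of Lemma 1(b). Then $t(a)=t(c)$, so $h'(t)=0$ throughout $B$. Call such a cell *inactive*.

Suppose instead that it is $\kappa_j$. On $\mathcal C$, the gradient $\nabla t$ is parallel to $\nabla s_j$, so $t$ is constant there. Take this constant to be zero, and put
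$$
v=h(0)-h(t),\qquad w=L-v .
$$
Both are components that vanish on $\mathcal C$. They do not increase under ascent, so both are nonnegative on $B$. Since $h''(0)<0$, Lemma 1 gives, on the ascent path from $a\in B$,
$$
t(a)\ne0\quad\Longrightarrow\quad\tau^{-1}\log v\to-2\kappa_j(c). \tag{5}
$$
The next three steps show that $v=u_j$ on $B$.

**Step 1: $v\le u_j$ on $W=B\cap\{s_1=\dots=s_{j-1}=0\}$.** Suppose first that $a\in W$ and $s_j(a)=0$. Along the ascent path, $L$ is either zero or, by (4), decays at a rate greater than $2\kappa_j(c)$. Since $0\le v\le L$, (5) forces $t(a)=0$, and so $v(a)=0$.

For general $a\in W$, take the paths of Lemma 2(b) with $J=\{j\}$. They stay in $W$ and end where $s_j=0$, so $v$ vanishes at their ends. Lemma 2(a), with $\epsilon\to0$, gives $v(a)\le u_j(a)$.

**Step 2: $w=0$ on $N=B\cap\{s_i=0\text{ for all }i\ne j\}$.** Start in $\mathcal C$ and nudge $t$ a short way in either direction, reaching $a\in B$ with $t(a)\neq0$. Portability gives $\langle\nabla w,\nabla t\rangle=0$, so $w(a)=0$. Then $w$ remains zero on the ascent path from $a$, and $L=v$ along it.

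Comparing (4) and (5) shows that $a\in W$. Step 1 now gives $L(a)=v(a)\le u_j(a)$. Hence $a\in N$.

Because $\nabla t$ is normal to $\mathcal C$, these short nudges sweep out, near each point of $\mathcal C$, a $C^1$ manifold of dimension $d-k+1$. This is the dimension of $N$. They therefore fill a neighborhood of $\mathcal C$ in $N$, on which $w=0$.

Every ascent path starting in $N$ stays in $N$ and enters this neighborhood. A nonnegative $C^2$ function on $B$ satisfies $|\nabla w|^2\le Kw$ on each compact subset, for some $K$. Thus $\dot w\ge-Kw$ on any finite stretch of the path, and $w$ cannot fall from a positive value to zero in finite time. So $w=0$ on all of $N$.

**Step 3: $v=u_j$ on $B$.** Apply Lemma 2 to $w$ with $J=\{i:i\ne j\}$. The paths stay in $B$ and end in $N$, so $w\le\sum_{i\ne j}u_i$. Equivalently, $v\ge u_j$ on $B$. It follows that
$$
B\cap\{t=0\}\subseteq B\cap\{s_j=0\}.
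$$
Both sets are nonempty hypersurfaces, closed in $B$, and the second is connected. The first is open and closed in the second, so they are equal.

Lemma 2 with $J=\{j\}$ now gives $v\le u_j$ on all of $B$. Hence $v=u_j$. Differentiating shows that $\nabla t$ is parallel to $\nabla s_j$ where $s_j\neq0$, and by continuity on all of $B$.

**Step 4: Joining the cells.** Return to the original labels. Let $E_0$ be the closure of the union of the inactive cells. For $j\geq1$, let $E_j$ be the closure of the union of the cells on which $\nabla t$ is parallel to $\nabla s_j$. These closed sets cover $\mathcal A$. By orthogonality, $E_1,\dots,E_k$ are disjoint.

The $C^1$ function $F=\langle\nabla\mu,\nabla t\rangle$ vanishes on $E_0$, together with its differential. On $E_j$, it has the same value and differential as $g_j'(s_j)\langle\nabla s_j,\nabla t\rangle$. The second factor is nonzero there, and the zeros of $g_j'$ are simple. So $F$ and $dF$ never vanish together on $E_j$, and $E_j$ is disjoint from $E_0$.

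Since $\mathcal A$ is connected, one of these sets is all of $\mathcal A$. If $t$ is active, that set is not $E_0$. Hence $t$ is a rescaling of some $s_j$. ∎

**Proof of Corollary 1.** Each $t_b$ is active and portable, so it is a rescaling of some $s_i$. Orthogonality makes this assignment injective. An unassigned $s_i$ would have $\nabla s_i$ orthogonal to $\nabla\mu$ everywhere, which contradicts $g_i'\not\equiv0$. Finally, (1) determines each response up to a constant. ∎

## C Proof of Theorem 2

The eigenvector claim is Lemma 1(a). Condition (2) implies that $\kappa_j$ is simple. Normalize $s(c)=0$. Every real value is a level of $s$, and on every ascent path $\dot s=g'(s)|\nabla s|^2$ with $s\to0$. Hence $zg'(z)<0$ for all $z\ne0$.

**The hypersurface.** The set $\{s=0\}$ has the properties required of $Z$. Let $Z$ be any hypersurface with those properties. The field $\nabla\mu$ is tangent to $Z$. In suitable coordinates $y$ on $Z$ centered at $c$, its linear part is $-\sum_{i\ne j}\kappa_iy_i\partial_i$.

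By (1), $\langle\nabla\mu,\nabla s\rangle=-\lambda s$ for a smooth $\lambda$ with $\lambda(c)=\kappa_j$. Suppose the Taylor series of $s|_Z$ at $c$ is nonzero, and let $y^n$ be one of its monomials of least degree. Comparing coefficients of $y^n$ gives $\sum_{i\ne j}n_i\kappa_i=\kappa_j$, contrary to (2). So $s|_Z$ vanishes to infinite order at $c$.

Ascent paths converge exponentially to the nondegenerate peak $c$. Along a path in $Z$, therefore, $s$ decays faster than every exponential. Lemma 1(b) forces $s=0$ on $Z$.

Thus $Z\subseteq\{s=0\}$, and $Z$ contains a neighborhood of $c$ in $\{s=0\}$. Every point of $\{s=0\}$ flows into that neighborhood. Invariance gives $Z=\{s=0\}$.

**The formula.** The component $g(0)-g(s)$ vanishes on $Z$. Lemma 2(a) bounds its value at $a$ by the cost of every path from $a$ to $Z$. Lemma 2(b) supplies paths whose costs approach that value. This proves (3).

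**Uniqueness.** The gradient $\nabla t(c)$ is an eigenvector that is not orthogonal to $\nabla s(c)$. It therefore belongs to the same simple eigenvalue. Formula (3) applies to $t$ and its response $h$ with the same $Z$, so $h(t)-g(s)$ is constant. The two gradients are then parallel off $Z$, and by continuity everywhere. ∎

## D Proofs of Theorem 3 and Corollary 2

Suppose $t$ has responses $h_0,h_1$ and violates the conclusion. The set where $\nabla t$ is parallel to $\nabla s$ and the set where it is orthogonal are closed and disjoint. By connectedness, there is an open set $U$ on which it is neither. We show that $\beta$ then lies in a null set that depends on neither $t$ nor $U$.

**Step 1: Choosing a context.** For almost every $\beta$, both $g_0'$ and $g_0'g_1''-g_0''g_1'$ are nonzero at every rational point in the range of $s$. Shrink $U$ so that $g_1'/g_0'$ is defined and has nonzero derivative on $s(U)$. Put
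$$
D_x=g_x'(s)|\nabla s|^2-2h_x'(t)\langle\nabla t,\nabla s\rangle .
$$
If $D_0=D_1=0$ throughout $U$, then $(g_1'/g_0')(s)=(h_1'/h_0')(t)$. Differentiating would make the gradients parallel. So, after shrinking $U$, some $D_x$ never vanishes. The rest of the argument is symmetric in the contexts, and we take $x=1$.

Shrink $U$ again so that $h_1'(t)$ is identically zero or nowhere zero. In the second case, replace $t$ by $h_1(t)$, which leaves $D_1$ unchanged. Now $h_1'\equiv\eta$ for some $\eta\in\{0,1\}$.

**Step 2: Characteristics.** Portability in context 1 reads $H(a,\nabla t)=0$, where
$$
H(a,p)=\langle\nabla\mu_1(a),p\rangle-\eta|p|^2 .
$$
For a $C^2$ solution of such an equation, the Hamiltonian trajectory starting at $(a,\nabla t(a))$ satisfies $p=\nabla t$ for small times (Evans, 2010, Section 3.2). Along it,
$$
\dot a=\nabla\mu_1-2\eta p,\qquad \dot s=D_1,\qquad \dot t=-\eta|p|^2 .
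$$
The Hamiltonian flow is smooth in the initial state and in $\beta_1$. It does not involve $\beta_0$.

Call a state $e=(a,p)$ *transverse* if $\langle p,\nabla s\rangle\ne0$ and $\langle\nabla\mu_1-2\eta p,\nabla s\rangle\neq0$. All states $(a,\nabla t(a))$ with $a\in U$ are transverse. Parametrize the trajectory from any transverse state by $\sigma=\int|p|^2d\tau$, and evaluate along it
$$
G(e,\beta,\sigma)=\frac{g_0'(s)\langle\nabla s,p\rangle+\langle\nabla w_0,p\rangle}{|p|^2}.
$$
Let $G_n(e,\beta)$ be its $n$th derivative at $\sigma=0$, a smooth function of $(e,\beta)$. For fixed $(e,\beta_1)$, it is affine in $g_0'(s(a)),\dots,g_0^{(n+1)}(s(a))$. The coefficient of the last entry is
$$
\frac{\langle\nabla s,p\rangle}{|p|^{2}}\Big(\frac{ds}{d\sigma}\Big)^n\ne0 .
$$

**Step 3: Counting dimensions.** The gradients of $s$ and $t$ are independent on $U$. Choose $a,a'\in U$ with $t(a)=t(a')$ and $s(a)\ne s(a')$, and let $e,e'$ be their states. Portability in context 0 gives, for small $\sigma$,
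$$
G(e,\beta,\sigma)=h_0'(t(a)-\eta\sigma)=G(e',\beta,\sigma).
$$
Therefore
$$
G_n(e,\beta)=G_n(e',\beta),\qquad n=0,\dots,4d. \tag{6}
$$

These equations no longer involve $t$ or $h_0$. Consider them on the open set of all $(e,e',\beta)$ with both states transverse and $s(a)\ne s(a')$.

As $\beta_0$ varies, $g_0'-\bar g_0'$ ranges over the polynomials of degree at most $8d+1$. By Hermite interpolation, its derivatives of orders $0,\dots,4d$ at $s(a)$ can be varied freely while those at $s(a')$ stay fixed. The triangular structure from Step 2 then shows that (6) has rank $4d+1$ in $\beta_0$.

The pair $(e,e')$ has dimension $4d$, and $\beta$ has dimension $16d+4$. The solutions of (6) thus form a manifold of dimension $16d+3$, whose projection to $\beta$ is null. Taking the union over both values of $\eta$ and both contexts, together with the null set of Step 1, proves the theorem. ∎

**Proof of Corollary 2.** Apply this proof to $s_i$ with $w_x=\sum_{l\ne i}g_{xl}(s_l)$, treating the coefficients of the other responses as further smooth parameters. The dimension count again gives a null set. Outside the union of these $k$ sets, $\nabla t$ is everywhere parallel or everywhere orthogonal to each $\nabla s_i$. If it were orthogonal to all of them, (1) would make $t$ inactive in both contexts. ∎

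## E Proofs of Theorem 4 and Corollary 3

It suffices to treat $\delta>0$. Below, $K$ denotes constants that depend only on $M$ and the bands. Fix $j$ and put
$$
u=\tfrac12\sum_{i\le j}s_i^2,\qquad v=\tfrac12\sum_{i\le j}t_i^2 .
$$
Then $u$ is a component for $\mu$, and $v$ is a component for $\widehat\mu$. On the ball,
$$
|t_i|\le K|\nabla\widehat\mu|\le K(|s|+\delta). \tag{7}
$$

**A path in three legs.** Take $T\ge0$ and write $E=e^{\overline\kappa_kT}$.

1. From $a$, follow $-\nabla\mu-2\nabla u$ for time $T$, reaching $b$. Here $\dot s_i=-|\nabla s_i|^2s_i$ for $i\le j$, with the opposite sign for $i>j$. Thus $|s(b)|\le ME$, and $|s_i(b)|\le ME^{-1/\chi}$ for $i\le j$.
2. Nudge $s_1,\dots,s_j$ to zero, reaching $z$. This leg has length at most $KE^{-1/\chi}$.
3. From $z$, follow $\nabla\mu$. At time $\tau$, $|s|\le MEe^{-\underline\kappa_{j+1}\tau}$. If $j=k$, this leg is stationary with $s=0$.

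The total length is less than $K_0E$ for some constant $K_0$. The path therefore stays in the ball whenever $K_0E\le\rho$.

**Bounding $v(b)$.** On the third leg, $\dot t_i=-|\nabla t_i|^2t_i+O(\delta)$. For $i\le j<k$, Grönwall's inequality and (7) give, for every $\tau\ge0$,
$$
|t_i(z)|\le Ke^{\overline\kappa_j\tau}\big(Ee^{-\underline\kappa_{j+1}\tau}+\delta\big).
$$
Choosing $e^{-\underline\kappa_{j+1}\tau}=\delta$ yields $|t_i(z)|\le KE\delta^\theta$. For $j=k$, this follows directly from (7). Adding the change along the second leg and squaring gives
$$
v(b)\le K\big(E^{-2/\chi}+E^2\delta^{2\theta}\big).
$$

**Returning to $a$.** On the first leg, $\dot u=-|\nabla u|^2$ and $|\nabla u|\le K$. Lemma 2(a), applied with $\widehat\mu$, gives
$$
v(a)-v(b)\le\int_0^T(|\nabla u|+\delta/2)^2d\tau\le u(a)+K\delta T .
$$
Hence $v(a)-u(a)\le K(E^{-2/\chi}+E^2\delta^\theta)$.

If $\rho<K_0$, the theorem follows from $|s(a)|,|t(a)|\le M$. Otherwise take $E=\min(\rho/K_0,\delta^{-\theta/4})$, which gives
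$$
v(a)-u(a)\le K\big(\rho^{-2/\chi}+\delta^{\theta/(2\chi)}\big).
$$
Exchanging $s$ and $t$ gives the same bound for $u(a)-v(a)$. Differencing the partial sums for $j$ and $j-1$ proves the theorem. ∎

**Proof of Corollary 3.** Constants may now also depend on $d,q,c_0$. Put $f=\widehat\mu-\mu$ and let $\rho\ge1$. The Hessian of $f$ has norm at most $K\rho$ on the ball of radius $\rho+1$ around $a$.

Suppose $|\nabla f(b)|\ge\delta$ for some $\delta\le1$ and $|b-a|\le\rho$. Then one directional derivative of $f$ is at least $\delta/2$ on a ball of radius $r=\delta/(2K\rho)\le1$ around $b$. Integrating along lines in that direction gives
$$
\varepsilon^2\ge K^{-1}\rho^{-q}\delta^2r^{d+2},\qquad\text{so}\qquad \delta^{d+4}\le K\rho^{q+d+2}\varepsilon^2 .
$$
Take $\rho=\varepsilon^{-1/(q+d+2)}$. For small $\varepsilon$, it follows that $|\nabla f|\le K\varepsilon^{1/(d+4)}\le1$ on the ball of radius $\rho$, and Theorem 4 gives the claim. For the remaining $\varepsilon$, enlarge the constant. ∎
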